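# ON THE NUMBER OF PARAMETERS NEEDED TO CONVEXIFY MINIMUM DISTANCE PROBLEMS BY LMIs AFFINE IN THE DATA

Claude

*Autonomous unpublished manuscript*

**Keywords**: Minimum distance problems, Linear Matrix Inequalities (LMIs), Parameter search, Semidefinite representability, Robustness.

## Abstract

The distance from a point to a polynomial surface in $R^n$ can be bounded by sweeping one parameter and solving an LMI for each of its values. This paper asks how many parameters are needed to make such a test exact, or accurate within some finite factor. The LMIs may have any size, and the parameters may be minimized and maximized in any nested order. The LMIs must be semialgebraic in the parameters and affine, with bounded coefficient matrices, in the coefficients of the surface.

The main result concerns stable tests, whose value bounds the constraint violation linearly. When the degree is large enough in terms of $n$, the least number of parameters of a stable test is exactly $n-1$, as for a search over all rays. The second result needs no stability: in degree at least 12, nested searches of dimensions $s_1,\dots,s_d$ must satisfy $\prod_j(s_j+1)\ge n$. For each fixed even degree at least 12, the least number of parameters is then shown to be of order $\log n$. Two examples transfer the lower bounds to stability margins and domains of attraction.

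## 1 Introduction

Stability margins and estimates of domains of attraction are often distances from a point to a polynomial surface. Chesi, Tesi, Vicino and Genesio [1] bounded such distances by a one-parameter family of LMIs, and asked how far LMI techniques can go. Their construction follows a pattern common in control: a few parameters are searched directly, and the remaining problem is an LMI [2], [3]. Since gridding has a cost exponential in the number of parameters, that number measures how much non-convexity is left.

The case without parameters has been studied closely. Scheiderer [4] disproved the Helton–Nie conjecture [5] by showing that cones of nonnegative polynomials are in general not projections of LMI sets. Further obstructions are given in [6], [7], and an exceptional representable case in [8]. These results do not settle the question of [1], because a parameter can remove the obstruction: for $n=2$, one parameter gives an exact positivity test in every degree. Sum of squares hierarchies converge at known rates [9], but their size grows with the accuracy. Certificates of uniformly bounded degree also exist [10], but there unknown multipliers multiply the data.

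This paper treats LMIs which, like those of [1], are jointly affine in their unknowns and in the constraint polynomial. This property is what allows the polynomial to depend on design variables. An unknown that multiplies the data therefore counts as a search parameter. Under the regularity assumptions of Definition 1, the following is proved for constraints of degree $2m$ and tests accurate within any finite factor.

- A stable test needs at least $(n-1)/8$ parameters if $m\ge6n$, and at least $n-1$ if $m\ge n\,100^{n-1}$, however the searches are nested. An exact stable test with $n-1$ parameters exists.
- For $m\ge6$, every test, stable or not, satisfies $\prod_j(s_j+1)\ge n$. In particular, one parameter suffices only for $n\le2$.
- For fixed $m\ge6$, and without the stability requirement, the least number of parameters is of order $\log n$.

Several ingredients are borrowed. Factorization through the semidefinite cone comes from [11], and the rescaling of factors from [12]. The local obstruction of Lemma 4 adapts the argument of [4], [6]. Counting Taylor coefficients to exclude superpositions of functions of fewer variables is classical in the study of Hilbert's thirteenth problem [13]. The logarithmic upper bound combines moment matrices [14] with the reduction to one reverse convex constraint [15]. The new steps are a structure theorem for nested searches and the arguments showing that the local obstruction survives them.

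Section 2 defines the tests. Section 3 proves the lower bounds, and Section 4 discusses their sharpness. Section 5 contains the examples and Section 6 some final comments.

### Notation.

$\langle\cdot,\cdot\rangle$, $\|\cdot\|$: euclidean product and norm (Frobenius for matrices);

$S^\ell$, $S^\ell_+$: symmetric, and positive semidefinite, $\ell\times\ell$ matrices;

$\lambda_{\max}$: largest eigenvalue;

$\partial\Psi$: Clarke subdifferential of a Lipschitz function $\Psi$ [16];

$\|W-\tilde W\|$: distance between the orthogonal projectors onto subspaces $W,\tilde W$;

$\delta_x$: vector representing the evaluation $w\mapsto w(x)$.

## 2 Problem formulation and preliminaries

Let $n\ge2$. Denote by $\mathcal W_{n,m}$ the space of even polynomials $w=\sum_{i=0}^m v^{(2i)}$ on $R^n$, where $v^{(2i)}$ is a form of degree $2i$. It is identified with $R^M$ through the coefficients. For $w(0)>0$ put
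$$c^*(w)=\inf\{\|x\|^2:\ w(x)=0\}.$$
This is the canonical problem of [1], to which a general constraint $p$ is reduced by $w(x)=p(x)p(-x)$. Lower bounds for even polynomials hold a fortiori for arbitrary ones.

### Definition 1.

A *scheme* with data $y\in R^M$ is a function
$$\Phi(y)=\operatorname*{opt}_{c_1\in C_1}\cdots\operatorname*{opt}_{c_d\in C_d}\Lambda(y,c),$$
$$\Lambda(y,c)=\inf_\alpha\lambda_{\max}\Big[F_0(c)+\sum_{i=1}^My_iF_i(c)+\sum_l\alpha_lG_l(c)\Big].\tag{1}$$
Each opt is an infimum or a supremum, and all values are finite. The range $C_j$ is a nonempty semialgebraic set of dimension at most $s_j$, which may depend semialgebraically on $c_1,\dots,c_{j-1}$. The symmetric matrices $F_i,G_l$ are semialgebraic functions of $c=(c_1,\dots,c_d)$, and $F_1,\dots,F_M$ are bounded.

The size of the matrices is arbitrary. Neither continuity in $c$ nor attainment of the extrema is assumed. All the functions of $y$ occurring in (1) have a common Lipschitz constant $L$.

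### Definition 2.

The *number of parameters* and the *capacity* of a scheme are
$$k=\sum_js_j,\qquad \kappa=\prod_j(s_j+1)\le2^k.$$

Finite minima and maxima have $s_j=0$ and are therefore free.

### Definition 3.

Let $1\le\varrho<\infty$. A scheme on $\mathcal W_{n,m}$ is *accurate within the factor* $\varrho$ if, whenever $\|w\|<1$ and $w(0)>0$:

- i) $c^*(w)>\varrho$ implies $\Phi(w)\le0$;
- ii) if $w$ is negative somewhere in the open unit ball, then $\Phi(w)>0$.

It is *exact* if $\varrho=1$ can be taken. It is *stable* if there is $C>0$ such that, for the same data,
$$\min_{\|x\|\le1}w(x)\ge-C\max\{\Phi(w),0\}.\tag{2}$$

Stability means that passing the test with tolerance $\eta$ certifies $w\ge-C\eta$ on the unit ball. It holds whenever $-\Phi(w)$ is a lower bound on the minimum of $w$ there.

### Problem I.

Find the least number of parameters of a scheme, or of a stable scheme, which is accurate within some finite factor on $\mathcal W_{n,m}$.

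### Remark 1.

After rescaling, the LMIs of [1] give the scheme $\sup_{0<c\le1}\inf_\alpha\lambda_{\max}[-\Omega(c;\alpha)]$. Here $\Omega(c;\alpha)$ runs over the Gram matrices of $\sum_ic^iv^{(2i)}(x)\|x\|^{2(m-i)}$. This form equals $w(\sqrt c\,x)$ on the unit sphere, so the scheme is stable, with $k=1$.

We use the basic properties of semialgebraic sets [17]. Choices can be made semialgebraically, functions are $C^1$ off a closed set of smaller dimension, and $\dim(\overline X\setminus X)<\dim X$ for $X\neq\emptyset$.

A *box* is a set $O\times(0,\epsilon_0)$, where $O$ is a nonempty bounded open cuboid. A function of $(\zeta,\epsilon)$ on a box is *regular* if, for some integer $q\geq 1$, it extends to an analytic function of $(\zeta,\epsilon^{1/q})$ near the closure of the box. Each of its $\zeta$-derivatives is then bounded uniformly in $\epsilon$. Four known facts are needed.

**(F1)** In a finite semialgebraic partition of a box, some part contains a box (cell decomposition [17]).

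**(F2)** On a smaller box, a semialgebraic function is either zero or $\epsilon^\rho E$, with $\rho$ rational and $E$ regular and nowhere zero, including at $\epsilon=0$ (Puiseux's theorem with parameters [18]). In particular, bounded semialgebraic maps are regular on a smaller box.

**(F3)** A bounded semialgebraic set of dimension at most $k$ is a finite union of semialgebraic sets, on each of which some linear map to $R^k$ is bi-Lipschitz [19].

**(F4)** For a Lipschitz semialgebraic $\Psi$ on $R^M$, there is a finite partition into semialgebraic manifolds such that $\partial\Psi(y)$ lies in a translate of the normal space at $y$ [20]. Hence $\{y:\dim\partial\Psi(y)>s\}$ is empty or has dimension less than $M-s$.

**Lemma 1.**

Let $h(\zeta,\epsilon)$ be a semialgebraic map on a box, and consider its differential with respect to a fixed group of the variables $\zeta$. On a smaller box, the kernel has constant codimension $r$ and a basis of regular vector fields
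$$X_l=\partial_l+\sum_{j\in I}a_{lj}\partial_j,\qquad l\notin I,\quad |I|=r,\tag{3}$$
with indices in that group. These fields commute, also at $\epsilon=0$.

Proof. Choose $I$ as the column set of an $r\times r$ minor of the Jacobian of largest modulus, where $r$ is the rank. Cramer's rule gives $|a_{lj}|\le1$. By (F1) and (F2), on a smaller box $h$ is smooth, $r$ and $I$ are constant, and the $a_{lj}$ are regular. A bracket of two fields lies in the kernel and has components only in $I$, so it vanishes. ■

## 3 Lower bounds on the number of parameters

The first step is to describe the gradients of a scheme. A *jet* is a triple $j=(y,v,\xi)\in R^M\times R\times R^M$. For two jets put
$$\beta(j,\tilde j)=\tilde v-v-\langle\xi,\tilde y-y\rangle.$$
Fix a size $\ell$ and a bound $b$. A subspace $W\subset R^{M+2}\times S^\ell$ *carries* $j$ if there are $A,B\in S_+^\ell$, of trace at most $b$, with
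$$(1,y,v,A)\in W,\qquad (v-\langle\xi,y\rangle,\ \xi,\ -1,\ B)\perp W.\tag{4}$$
This is a closed semialgebraic relation between $j$ and $W$. Let $j,\tilde j$ range over a bounded set and be carried by $W,\tilde W$. Pairing the second vector in (4) for $j$ with the first vector for $\tilde j$ gives
$$\beta(j,\tilde j)=\operatorname{tr}(B\tilde A)+O(\|W-\tilde W\|).\tag{5}$$

**Lemma 2.**

Let $X$ be a set of jets with $\beta\le b-1$ on $X\times X$, where $b\ge\ell$. Suppose that for each $\eta\in(0,1)$ there are maps $A,B:X\to S_+^\ell$ with
$$|\beta(j,\tilde j)-\operatorname{tr}(B(j)A(\tilde j))|\le\eta\qquad\forall j,\tilde j\in X.$$
Then one subspace carries all the jets of $X$.

Proof. Fix $\eta$. If the ranges of the matrices $A(j)$, or of the matrices $B(j)$, span a proper subspace, compress both families to it. Repeat until both families have spanning ranges, or the size is zero.

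Some finite sum of the $B(j)$ is now positive definite, so the $A(j)$ are bounded. Their closed convex hull contains a positive definite matrix of largest determinant. Transform it into the identity by a congruence, and apply the dual congruence to the $B(j)$. First order optimality gives $\operatorname{tr}A(j)\le\ell$. Since the identity lies in the hull, $\operatorname{tr}B(j)\le b$. Restore the size by adding zeros.

By Tychonoff's theorem these normalized maps have a cluster point as $\eta\to0$, which factors $\beta$ exactly. Take for $W$ the span of the vectors $(1,y,v,A(j))$. ■

For a Lipschitz semialgebraic function $\Psi$, let $J(\Psi)$ consist of the jets $(y,\Psi(y),\xi)$ such that $\|y\|<1$, $|\Psi(y)|<1$, and $\xi$ is a limit of gradients at points tending to $y$ near which $\Psi$ is $C^1$. For such $y$, the convex hull of these $\xi$ is $\partial\Psi(y)$ [16, Theorem 2.5.1].

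A jet $(y,v,\xi)$ is a *mixture over* $(W_1,\dots,W_q)$ if $\xi=\sum_i\lambda_i\xi_i$ is a convex combination, $\|\xi_i\|\le L$, and $W_i$ carries $(y,v,\xi_i)$. This relation is also closed.

**Theorem 1.**

For every scheme there are a compact semialgebraic set $\mathcal E$ of subspaces and a compact semialgebraic set $\mathcal T\subset\mathcal E^\kappa$, with
$$\dim\mathcal E\le k,\qquad\dim\mathcal T\le\kappa-1,$$
such that every jet of $J(\Phi)$ is a mixture over some element of $\mathcal T$. Here $\ell$ is the size of the LMI and $b=\ell+3+2L$.

Proof. Fix $c$, and write $F(y,\alpha)$ for the matrix in (1). By the minimax theorem,
$$\Lambda(y,c)=\max\{\operatorname{tr}(ZF(y,0)):\ Z\in S^\ell_+,\ \operatorname{tr}Z=1,\ \operatorname{tr}(ZG_l)=0\ \forall l\}.$$
For $j=(y,v,\xi)\in J(\Lambda(\cdot,c))$ there is an optimal $Z$ with $\xi=(\operatorname{tr}(ZF_i))_{i=1}^M$. This is clear at points of differentiability, and follows elsewhere by compactness. For a second jet $\tilde j$, choose $\tilde\alpha$ such that $\tilde A=(\tilde v+\eta)\mathrm{Id}-F(\tilde y,\tilde\alpha)$ is positive semidefinite. Then $\operatorname{tr}(Z\tilde A)=\beta(j,\tilde j)+\eta$.

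By Lemma 2, a subspace $W(c)$ carries all of $J(\Lambda(\cdot,c))$. Choose it semialgebraically, and let $\mathcal E$ be the closure of the set of all $W(c)$. Then $\dim\mathcal E\le k$.

We construct $\mathcal T$ from the innermost search outwards, starting with $\{W(c)\}$. Every step is semialgebraic in the outer parameters, which are omitted. Let $\Psi=\inf_{c}\Psi_c$, where $c$ ranges over a set of dimension at most $s$. Suppose that $\mathcal T_c\subset\mathcal E^q$, of dimension at most $q-1$, has the required property for $\Psi_c$. Let $\mathcal T$ be the closure of $\bigcup_c\mathcal T_c^{\,s+1}$. Then
$$\dim\mathcal T\le s+(s+1)(q-1)=(s+1)q-1.$$

By (F4), the set of $y$ such that $\dim\partial\Psi_c(y)>s$ for some $c$ has dimension less than $M$. Take $y_0$ outside its closure, with $\|y_0\|<1$, $|\Psi(y_0)|<1$ and $\Psi$ of class $C^1$ near $y_0$. The jets at such points are dense in $J(\Psi)$, so it suffices to treat them.

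For small $\eta>0$ choose $c$ with $\Psi_c(y_0)<\Psi(y_0)+\eta^2$. Let $y$ minimize $\Psi_c-\Psi+\|\cdot-y_0\|^2$. Then
$$\|y-y_0\|<\eta,\qquad 0\le\Psi_c(y)-\Psi(y)<\eta^2,$$
$$\xi:=\nabla\Psi(y)-2(y-y_0)\in\partial\Psi_c(y).$$
Since $\dim\partial\Psi_c(y)\le s$, Carathéodory's theorem expresses $(y,\Psi_c(y),\xi)$ as a convex combination of $s+1$ jets of $J(\Psi_c)$ at $y$. It is therefore a mixture over an element of $\mathcal T_c^{\,s+1}$. Now let $\eta\to0$.

For a supremum, minimize $\Psi-\Psi_c+\|\cdot-y_0\|^2$ and use $\partial(-\Psi_c)=-\partial\Psi_c$. ■

Next we introduce the polynomials on which schemes will be tested. Let $P(u)$, $u\in R^2$, be the Motzkin polynomial $a_1^4a_2^2+a_1^2a_2^4-3a_1^2a_2^2+1$ evaluated at $a=(1,1)+u$. It is nonnegative, vanishes at $0$, and is not a sum of squares [21].

Let $e_n$ be the last coordinate vector, and write
$$\psi(x)=x_nx-e_n/4=(u,z)\in R^2\times R^{n-2}.$$
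Every small $(u,z)$ has exactly two preimages $\pm x(u,z)$. They lie near $\pm e_n/2$, where $D\psi$ is invertible.

Let $\mathcal P_N$ be the space of polynomials in $z$ of degree at most $N$, where $1\le N\le m/6$. For small $g\in\mathcal P_N^2$ and $0<\epsilon<1$ define
$$w_{g,\epsilon}(x)=\theta\epsilon^6P\Big(\frac{u-g(z)}{\epsilon}\Big),\qquad (u,z)=\psi(x).$$
This is a nonnegative element of $\mathcal W_{n,m}$. The constant $\theta>0$ is fixed so that all these polynomials have norm less than $1/2$. For small $z$ put $\delta_{g,z}=\delta_{x(g(z),z)}$. Then
$$\langle\delta_{g,z},w_{\tilde g,\epsilon}\rangle=\theta\epsilon^6P\Big(\frac{g(z)-\tilde g(z)}{\epsilon}\Big),\tag{6}$$
which vanishes for $\tilde g=g$.

**Lemma 3.**

Let $\Phi$ be accurate within a finite factor. For all small $g,z$ and all $\epsilon\in(0,1)$:

- i) the jet $(w_{g,\epsilon},0,-\delta_{g,z}/\|\delta_{g,z}\|)$ is a limit of jets $(y,v,\xi/\|\xi\|)$ with $(y,v,\xi)\in J(\Phi)$, $v>0$ and $\xi\ne0$;
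- ii) if $\Phi$ is stable, then $(w_{g,\epsilon},0,-\mu\delta_{g,z})\in J(\Phi)$ for some $\mu\in[1/C,L]$.

Proof. For small $\eta>0$ let $w^\eta=w_{g,\epsilon}+\eta\|\psi-(g(z),z)\|^2$. Its only zeros are $\pm x(g(z),z)$, and its Hessian there is positive definite. By the implicit function theorem,
$$h(w)=-\min_{\|x\|^2\le\varrho}w(x)$$
is analytic and semialgebraic on $\mathcal W_{n,m}$ near $w^\eta$, with $\nabla h(w^\eta)=-\delta_{g,z}$. The minimum is attained in the open unit ball. By Definition 3, $\Phi\le0$ where $h<0$ and $\Phi>0$ where $h>0$. Thus $\Phi=0$ where $h=0$.

Use analytic semialgebraic local coordinates $(y',h)$. By (F2), near a dense set of points of $\{h=0\}$ one has $\Phi=h^\rho E$ for $h>0$, with $E$ regular and positive and $\rho>0$. Hence
$$\nabla\Phi=h^{\rho-1}\big(\rho E\,\nabla h+o(1)\big)\qquad\text{as }h\downarrow0.$$
So the normalized gradient tends to $\nabla h/\|\nabla h\|$.

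If (2) holds, then $\Phi\ge h/C$. Together with the Lipschitz property, this forces $\rho=1$ and $E\ge1/C$. Also $E\|\nabla h\|\le L$ at $h=0$, and $\|\nabla h\|\ge1$.

Let the point of $\{h=0\}$ tend to $w^\eta$, and then let $\eta\to0$. ■

**Lemma 4.**

There are no smooth maps $H_\epsilon$ and $\varphi_\epsilon$, defined for all small $\epsilon>0$ on a fixed disc about $0\in R^2$, with values in a fixed euclidean space and in $R^2$ respectively, such that, uniformly in $\epsilon$:

- i) their derivatives up to order 5 are bounded;
- ii) $\varphi_\epsilon(t)=(a_{1,\epsilon}t_1,a_{2,\epsilon}t_2)+O(\|t\|^2)$, with $|a_{j,\epsilon}|\epsilon^{-1/4}$ bounded away from zero;
- iii) $\|H_\epsilon(t)\|^2=\epsilon^6P(\varphi_\epsilon(t)/\epsilon)+o(\epsilon^6)$, uniformly in $t$.

Proof. Put $t_j=\epsilon u_j/a_{j,\epsilon}$. For fixed $u$ one has $t=O(\epsilon^{3/4})$ and $\varphi_\epsilon(t)/\epsilon\to u$. Taylor's formula gives
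$$\epsilon^{-3}H_\epsilon(t)=Q_\epsilon(u)+O(\epsilon^{3/4}),$$
where $Q_\epsilon$ is a vector of polynomials of degree at most 4. Thus $\|Q_\epsilon\|^2\to P$ pointwise, and hence coefficientwise. The cone of sums of squares of degree at most 8 is closed [21], so $P$ would be a sum of squares. ■

The first lower bound needs no stability.

**Theorem 2.**

Let $m\ge6$. Every scheme which is accurate within a finite factor on $\mathcal W_{n,m}$ satisfies
$$\prod_j(s_j+1)\ge n.\tag{7}$$
In particular $k\ge\log_2n$, and $k\ge n-1$ if only one search has positive dimension.

Proof. For $\tau\in(0,1)$ and $T\in\mathcal T$, consider the jets $(y,0,\xi/\|\xi\|)$ such that $\|y\|<1$, $\xi\ne0$ and $(y,\tau,\xi)$ is a mixture over $T$. By (5), on this set
$$\beta=\|\xi\|^{-1}\sum_i\lambda_i\operatorname{tr}(B_i\tilde A_i)\le2.$$
This is a factorization by block diagonal matrices. By Lemma 2, with size $\kappa\ell$ and bound $\kappa\ell+3$, the set is carried by a subspace $V(\tau,T)$, chosen semialgebraically.

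The pairs $(\tau,V(\tau,T))$ form a set of dimension at most $\kappa$. Its limit points with $\tau=0$ lie outside it, so they give a set $\mathcal V$ of subspaces of dimension at most $\kappa-1$. Every jet in Lemma 3 i) is carried by an element of $\mathcal V$.

Take $N=1$ and write $g_j(z)=a_j+\langle b_j,z\rangle$. Choose the carrier $V\in\mathcal V$ and the matrices $A,B$ semialgebraically in $(g,z,\epsilon)$. Pass to a box on which $A^{1/2}$ is regular and Lemma 1 applies to the differential of $V$ in $(g,z)$. At $\epsilon=0$ the fields (3) span an integrable distribution $\mathcal D$ of codimension $r\le\kappa-1$.

Suppose that $r\le n-2$. We claim that the one-forms
$$\omega_j=da_j+\langle z,db_j\rangle,\qquad j=1,2,$$
are independent on $\mathcal D$ at some point. Otherwise, after possibly exchanging the indices, a form $\omega=\omega_1+\lambda\omega_2$ with $\lambda$ smooth vanishes on $\mathcal D$ over an open set. Locally, $\omega$ is a combination of the differentials of $r$ first integrals, so $\omega\wedge(d\omega)^r=0$. On the other hand,
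$$\omega_2\wedge\omega\wedge(d\omega)^{n-2}=\omega_2\wedge\omega_1\wedge\Big(\sum_{l=1}^{n-2}dz_l\wedge(db_{1l}+\lambda\,db_{2l})\Big)^{n-2}\ne0.$$
This proves the claim.

Let $(g_0,z_0)$ be such a point. For small $\epsilon$ there are combinations $Y_1,Y_2$ of the fields (3), with bounded coefficients depending only on $\epsilon$, such that the matrix $[\omega_i(Y_j)]$ is the identity at $(g_0,z_0)$. Let $(g(t),z(t))$ be the image of this point under the time one flow of $t_1Y_1+t_2Y_2$. The carrier $V$ does not depend on $t$, and
$$\varphi_\epsilon(t):=g_0(z_0)-g(t)(z_0)=-t+O(\|t\|^2).$$
Put
$$H_\epsilon(t)=(\|\delta_{g_0,z_0}\|/\theta)^{1/2}\,B(g_0,z_0,\epsilon)^{1/2}A(g(t),z(t),\epsilon)^{1/2}.$$
By (5) and (6), $\|H_\epsilon(t)\|^2=\epsilon^6P(\varphi_\epsilon(t)/\epsilon)$. Regularity gives the uniform derivative bounds, contradicting Lemma 4. Hence $\kappa-1\ge n-1$. ■

Theorem 2 uses only the dimension of $\mathcal T$. The main result uses the fact that each entry of a tuple in $\mathcal T$ has at most $k$ degrees of freedom.

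**Theorem 3.**

Let $m\ge6$ and $N=\lfloor m/6\rfloor$. Every stable scheme which is accurate within a finite factor on $\mathcal W_{n,m}$ satisfies
$$\Big(1+\frac Nn\Big)^{n-1-k}\le100^k.\tag{8}$$
In particular, $k\ge(n-1)/8$ if $m\ge6n$, and $k\ge n-1$ if $m\ge n\,100^{n-1}$.

Proof. Theorem 2 gives $k\ge1$, and (8) is trivial for $k\ge n-1$. So let $1\le k\le n-2$. We show that
$$\dim\mathcal P_N\le D:=\kappa k\binom{48N+k-1}{k-1}.\tag{9}$$
Assume the contrary. The plan is to deform $g$ in two directions while each of the $\kappa$ carriers stays almost fixed. A different point $z$ will be used for each carrier.

*Step 1: choice of carriers.* By Lemma 3 ii) and Theorem 1, for each $(g,z,\epsilon)$ there is a convex combination
$$-\mu\delta_{g,z}=\sum_{i=1}^\kappa\lambda_i\xi_i,\qquad\mu\ge1/C,\tag{10}$$
where $(w_{g,\epsilon},0,\xi_i)$ is carried by $W_i\in\mathcal E$ with matrices $A_i,B_i$. Choose all these objects semialgebraically. Their dependence on $\epsilon$ is left implicit, and all estimates below are uniform in $\epsilon$.

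By (F1)–(F3), on a smaller box the $A_i^{1/2}$ are regular, and there are regular semialgebraic maps $h_i(g,z)\in R^k$ with
$$\|W_i(g,z)-W_i(\tilde g,\tilde z)\|=O(\|h_i(g,z)-h_i(\tilde g,\tilde z)\|).\tag{11}$$

*Step 2: reduction to slices of dimension at most $k-1$.* Fix $i$, and write $h_i=(h',h'')\in R^{k-1}\times R$. Lemma 1, applied to the differential of $h'$ in $z$, gives fields $X_l$, $l\notin I_i$, with $|I_i|\le k-1$ and $X_lh'=0$.

By (F2), on a smaller box each $X_lh''$ is zero or of the form $\epsilon^{\rho_l}E_l$. If some of them are nonzero, choose $l_0$ with least exponent. Replace $X_{l_0}$ by $X_{l_0}/E_{l_0}$, and every other $X_l$ by
$$X_l-\frac{X_lh''}{X_{l_0}h''}X_{l_0}.$$
This change of basis is regular and invertible, also at $\epsilon=0$. In either case, each vector $X_lh_i$ is now independent of $(g,z)$.

Having done this for all $i$, fix $z_0$ in the box and put
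$$\Pi_i=z_0+\operatorname{span}\{e_j:j\in I_i\}.$$
For $\pi\in\Pi_i$, let $Z_i(g,\pi,\tau)$ be the image of $\pi$ under the time one flow of $\sum_l\tau_lX_l$, with $g$ fixed. The map $(\pi,\tau)\mapsto Z_i(g,\pi,\tau)$ is a local diffeomorphism at $(z_0,0)$, uniformly in $\epsilon$. Moreover,
$$h_i(g,Z_i(g,\pi,\tau))-h_i(g,\pi)\quad\text{does not depend on }g.\tag{12}$$

*Step 3: deformations invisible on the slices.* Let $\Theta(g)$ list the Taylor coefficients at $z_0$, up to order $48N$, of the restrictions of $h_i(g,\cdot)$ to $\Pi_i$, for all $i$. It has at most $D$ components. Apply Lemma 1 to $\Theta$, shrinking only the ranges of $g$ and $\epsilon$, and fix $g_0$ in the new range.

Since $D<\dim\mathcal P_N$, for each $\epsilon$ the kernel of $d\Theta$ at $g_0$ contains unit vectors $(\chi_1,0)$ and $(0,\chi_2)$. Extend them to fields $Y_1,Y_2$ by taking constant combinations of the fields (3). The coefficients are coordinates of unit vectors, hence bounded.

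Let $g(t)$ be the image of $g_0$ under the time one flow of $t_1Y_1+t_2Y_2$. On a fixed disc this map has uniformly bounded derivatives up to order 5, and
$$\Theta(g(t))=\Theta(g_0),\qquad g(t)=g_0+(t_1\chi_1,t_2\chi_2)+O(\|t\|^2).\tag{13}$$

Put $\sigma=\epsilon^{1/(8N)}$. The polynomial $\chi_1\chi_2$ has degree at most $2N$ and norm bounded away from zero. By equivalence of norms, its maximum modulus on $\|z-z_0\|\le\sigma$ is at least a positive constant times $\sigma^{2N}=\epsilon^{1/4}$. Choose a point $z_*$ where this maximum is attained. Since both factors are bounded,
$$|\chi_j(z_*)|\,\epsilon^{-1/4}\ \text{ is bounded away from zero},\qquad j=1,2.\tag{14}$$

*Step 4: the contradiction.* For each $i$ write $z_*=Z_i(g_0,\pi_i,\tau_i)$, with $\|\pi_i-z_0\|+\|\tau_i\|=O(\sigma)$. Set $z_i(t)=Z_i(g(t),\pi_i,\tau_i)$. By (12), (13) and Taylor's formula on $\Pi_i$,
$$h_i(g(t),z_i(t))-h_i(g_0,z_*)=h_i(g(t),\pi_i)-h_i(g_0,\pi_i)=O(\sigma^{48N+1})=o(\epsilon^6).$$

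Evaluate $\mu,\lambda_i,\xi_i,B_i$ at $(g_0,z_*)$, and put $\tilde A_i(t)=A_i(g(t),z_i(t))$. By (5) and (11),
$$\operatorname{tr}(B_i\tilde A_i(t))=-\langle\xi_i,\,w_{g(t),\epsilon}-w_{g_0,\epsilon}\rangle+o(\epsilon^6).$$
The polynomial $w_{g(t),\epsilon}$ is the same for every $i$, although the points $z_i(t)$ differ. We may therefore sum using (10). By (6),
$$\sum_i\frac{\lambda_i}{\mu\theta}\big\|B_i^{1/2}\tilde A_i(t)^{1/2}\big\|^2=\epsilon^6P(\varphi_\epsilon(t)/\epsilon)+o(\epsilon^6),$$
where $\varphi_\epsilon(t)=g_0(z_*)-g(t)(z_*)$.

Since $\mu\ge1/C$, the left side is the squared norm of a map with uniformly bounded derivatives up to order 5. Together with (13) and (14), this contradicts Lemma 4. Thus (9) holds.

*Step 5: counting.* We have
$$\dim\mathcal P_N=\prod_{j=1}^{n-2}\Big(1+\frac Nj\Big),\qquad D\le k\,2^k48^{k-1}\prod_{j=1}^{k-1}\Big(1+\frac Nj\Big).$$
Hence (9) gives
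$$\prod_{j=k}^{n-2}\Big(1+\frac Nj\Big)\le\frac k{48}\,96^k\le100^k,$$
which implies (8).

If $m\ge6n$, then (8) gives $2^{n-1}\le200^k$, so $k\ge(n-1)/8$. If $m\ge n\,100^{n-1}$, then $N/n\ge100^{n-2}$, and (8) fails for every $k\le n-2$. ■

## 4 Sharpness of the lower bounds

The value $n-1$ is attained by the elementary search over rays.

### Proposition 1.

For all $n\ge2$ and $m\ge1$ there is an exact stable scheme on $\mathcal W_{n,m}$ with one search of dimension $n-1$.

Proof. For a unit vector $e$ consider the binary form
$$\sum_{i=0}^mv^{(2i)}(e)\,t_1^{2i}(t_1^2+t_2^2)^{m-i},$$
which equals $w(t_1e)$ on the unit circle. Parameterize its Gram matrices by $\Omega(w,e;\alpha)$, linear in $(w,\alpha)$, and set
$$\Phi(w)=\sup_{\|e\|=1}\inf_\alpha\lambda_{\max}[-\Omega(w,e;\alpha)].$$
Nonnegative binary forms are sums of squares, so $\Phi(w)\le0$ if $w\ge0$ on the unit ball. The vector of monomials of degree $m$ is nonzero and has norm at most 1 on the unit circle. This shows that the values are finite and that (2) holds with $C=1$. Condition ii) of Definition 3 follows from (2). ■

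Thus the least capacity is exactly $n$ for every $m\ge6$. The least number of parameters of a stable scheme is exactly $n-1$ for $m\ge n\,100^{n-1}$.

The next result shows that the logarithmic bound of Theorem 2 has the correct order in fixed degree.

**Theorem 4.**

Let $K\subset R^M$ be compact and semialgebraic, and let $s_1,\dots,s_d$ be positive integers with $\prod_j(s_j+1)\ge M+1$. Then $K=\{\Phi\le0\}$ for a scheme whose searches, apart from finite ones, have dimensions $s_1,\dots,s_d$.

Proof. Let $K$ lie in the ball of radius $r\ge1$. By the finiteness theorem [22, Theorem 2.7.2], $K$ is a finite union of sets
$$K_a=\{y:q_{al}(y)\le0\ \forall l\},$$
each given by finitely many polynomials. Let $D\ge1$ bound their degrees.

Consider the following LMI in a linear functional $\mathcal L$ on the polynomials of degree at most $2D$ in variables $Y$, normalized by $\mathcal L(1)=1$ and $\mathcal L(Y_i)=y_i$:
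$$\begin{gathered}\mathcal L(q^2)\ge0\ \ (\deg q\le D),\qquad|\mathcal L(Y^\gamma)|\le r^{2D}\ \ (|\gamma|\le2D),\\ \mathcal L(q_{al})\le0\ \ \forall l,\qquad\mathcal L(\|Y\|^2)\le-z_0.\end{gathered}\tag{15}$$
If $y\in K_a$ and $-z_0=\|y\|^2$, evaluation at $y$ solves it. Conversely, suppose that (15) is feasible and $-z_0\le\|y\|^2$. Then $\mathcal L((Y_i-y_i)^2)=0$ for all $i$. By Cauchy–Schwarz, $\mathcal L((Y_i-y_i)q)=0$ whenever $\deg q\le D$. Hence $q_{al}(y)=\mathcal L(q_{al})\le0$.

It follows that $y\in K$ if and only if there are numbers $z_0,\dots,z_M$ with zero sum such that (15) is feasible for some $a$ and $z_i\le y_i^2$ for $i\ge1$. The last condition reads
$$\min_\pm\big(\sqrt{\max\{z_i,0\}}\pm y_i\big)\le0.$$
Each of these $M+1$ conditions is thus a sign test on a finite minimum of functions of the form $\Lambda$, continuous in the corresponding $z_i$. Their sizes can be made equal by repeating diagonal blocks.

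Place the conditions at distinct leaves of a tree whose nodes at level $j$ have $s_j+1$ children. At unused leaves impose $z\le0$. Assign the number 0 to the root.

At level $j$, minimize over $c_j\in[-r^2,r^2]^{s_j}$, which assigns numbers to the first $s_j$ children. The last child receives the remainder of its parent's number. Then take the finite maximum over the children.

All extrema are attained. So $\Phi(y)\le0$ gives numbers satisfying all leaf conditions, which implies $-z_0\le\|y\|^2$ and $y\in K$. If $y\in K$, take $z_0=-\|y\|^2$, $z_i=y_i^2$, and zero at the unused leaves. All partial sums lie in $[-r^2,r^2]$, so $\Phi(y)\le0$. ■

Apply Theorem 4, with all $s_j=1$, to
$$K=\{w\in\mathcal W_{n,m}:\ \|w\|\le1,\ w\ge0\text{ on the unit ball}\}.\tag{16}$$
Here $M+1\le(n+1)^{2m}$. For $m\ge6$, the least number of parameters in Problem I, without the stability requirement, therefore lies between $\log_2n$ and $\lceil2m\log_2(n+1)\rceil$. The upper bound is a representability statement: neither stability nor a useful bound on the LMI size is claimed.

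**Remark 2.**

The sets (16) are compact, convex and semialgebraic. By Theorem 2, the Helton–Nie conjecture remains false when LMI representations are replaced by schemes with any fixed number of parameters.

**Remark 3.**

Affine dependence on the data cannot be omitted from Theorem 2. If $\|y\|^2$ may also enter the LMI, then (15) with $z_0=-\|y\|^2$ decides membership in $K$ using only the finite choice of $a$.

## 5 Application examples

In both examples $m\ge6$, $\|w\|<1$ and $w(0)>0$.

**Example 1.** Consider the $l_2$ stability margin of $\dot\zeta=A(x)\zeta$, where $A(x)=A_0+\sum_{i=1}^nx_iA_i$. Index the states by the multi-indices $|\gamma|\le2m$. For $\gamma\ne0$ let $i(\gamma)$ be the first index with $\gamma_i>0$. Given $w=\sum_\gamma w_\gamma x^\gamma$, set
$$\dot\zeta_0=-\eta\sum_\gamma w_\gamma\zeta_\gamma,\qquad\dot\zeta_\gamma=-\zeta_\gamma+x_{i(\gamma)}\zeta_{\gamma-e_{i(\gamma)}}.$$
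The matrices $A_i$ are affine in $w$.

At $\eta=0$ there is a simple eigenvalue $0$, and all the others equal $-1$. Fix $\eta>0$ so small that, uniformly for $\|w\|\le1$ and $\|x\|^2\le\varrho$, one eigenvalue is real and near $0$ and the others are near $-1$. A Schur complement gives $\det[-A(x)]=\eta w(x)$. In this region, therefore, $A(x)$ is Hurwitz exactly when $w(x)>0$.

Take any scheme with data $(A_0,\dots,A_n)$ which has $\Phi\le0$ when the margin exceeds $\sqrt\varrho$ and $\Phi>0$ when the margin is below 1. It induces an accurate scheme on $\mathcal W_{n,m}$, so it obeys (7). Suppose also that, for bounded data, a constant times $\max\{\Phi,0\}$ bounds the real parts of the eigenvalues on $\|x\|\le1$. Then the determinant formula gives (2), and (8) holds as well.

**Example 2.** Consider $\dot x=-w(x)x$, a system of degree at most $2m+1$. The origin is exponentially stable, and every zero of $w$ is an equilibrium. For $V=\|x\|^2$ one has $\dot V=-2wV$. Thus the largest open ball about the origin contained in the domain of attraction has squared radius $c^*(w)$.

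Take any scheme, with the coefficients of the vector field as data, which has $\Phi\le0$ when this squared radius exceeds $\varrho$ and $\Phi>0$ when it is below 1. It obeys (7), whatever Lyapunov functions it uses. If it also certifies $\dot V\le C\max\{\Phi,0\}V$ on the unit ball, it obeys (8).

## 6 Conclusion

For the schemes of Definition 1 and degree large enough in terms of $n$, a stable test of the distance to a surface in $R^n$ requires $n-1$ search parameters, even for accuracy within a finite factor. LMIs then remove exactly one of the $n$ dimensions of the problem, whatever their size and however the searches are nested. Without stability, the least capacity is exactly $n$ in every even degree from 12 on.

It remains open whether Theorem 3 holds without stability, and how many parameters stable schemes need in fixed degree.
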